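# Sharp rates for the optimal delay in partial fork-join systems with redundancy: a minimum-phase criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ servers fed by a Poisson stream of jobs. A job is encoded into replicas and ends when any $k$ of them finish, where $k$ is fixed. The service time of a replica is the task size times one plus a random slowdown, and running replicas are cancelled only when their job ends. Task sizes are bounded away from zero and have a moment of order greater than two. We ask how far the best achievable mean delay is from its limit as $n\to\infty$.

For exponential slowdowns and arbitrary non-anticipating policies, we show that the gap is $\Theta(1/n)$ or $\Theta(1/\sqrt n)$, apart from a borderline case. The fast rate holds when the optimal mean number of replicas is fractional and an explicit family of transfer functions has no common zero in the closed right half-plane. The second condition holds for every size distribution with infinite support. It can fail when all tasks have the same size, and for $k=1$ we find the exact slowdown rate at which the order of the gap jumps.

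For size-based slowdowns, under regularity conditions and among policies that start all replicas of a job together, a similar criterion separates the rates $\Theta(n^{-2/3})$ and $\Theta(1/\sqrt n)$.

## 1. Introduction

In a large cluster, a job can protect itself against slow servers by running more replicas than it needs and using the first $k$ that finish. This shortens the job, but takes servers away from other jobs. Zubeldia [1] showed how to resolve this tradeoff in the limit of many servers: add redundancy until the system is critically loaded. For exponential slowdowns, the number of replicas in his policies is chosen without regard to the size of the job and, for almost all jobs, without regard to the state of the system.

A finite system cannot run at critical load for free. Random fluctuations make jobs wait or leave servers idle. Our objective is to find the least delay that this must cost, and policies that pay no more in order of magnitude.

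The natural remedy is feedback: give a job an extra replica when servers are idle, and withhold it when jobs are waiting. However, an extra replica has two effects. It occupies a server now, and it frees other servers later by ending its job sooner. Every correction therefore returns as a disturbance, which calls for another correction. We show that these echoes can grow, and that when they must grow, no policy beats the rate $1/\sqrt n$. When they can be cancelled, feedback does much better.

For example, let $k=1$, let all tasks have size one, and let slowdowns be exponential with rate $\mu$. Suppose that the load allows strictly between one and two replicas per job. Then the optimal mean delay exceeds its limit by
$$
\Theta(1/n)\ \text{ if }\ \mu<\pi-\arctan\tfrac13\approx2.82,\qquad\qquad \Theta(1/\sqrt n)\ \text{ if }\ \mu>\pi-\arctan\tfrac13 .
$$
If the sizes are instead uniform on an arbitrarily short interval around one, the rate is $\Theta(1/n)$ for every $\mu$.

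### 1.1. Previous work

The model is that of [1], which builds on the separation of size and slowdown in [2]. For exponential slowdowns, [1] gives a lower bound that does not depend on $n$. For fixed $k$, the bound matches the limiting service time of the policies of [1] when the optimal mean number of replicas is an integer. For $k=1$, the analysis there gives convergence of the mean delay at rate $n^{\alpha-1}$, for a parameter $\alpha\in(1/2,1)$. For $k>1$, the waiting time is shown to vanish in probability.

The tradeoff between latency and cost for an isolated job is studied in [3, 4], and load-dependent redundancy is studied through approximations and simulation in [5]. Asymptotically optimal server allocations for parallelizable jobs appear in [6, 7].

Rates better than the central limit rate are known in pricing and admission control. Losses of order $n^{1/3}$, or of polylogarithmic order, are obtained in [8, 9, 10]. Our two-level feedback is modeled on the two-price policies of [8, 9]. In those problems, admitting a customer adds a nonincreasing profile to the future occupancy, and the obstruction that we find does not arise.

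The closest idea comes from finite-state restless bandits in discrete time. Gast, Gaujal and Yan [11] obtained exponentially small gaps under non-degeneracy and stability assumptions. Hong, Xie, Chen and Wang [12] proved an $\Omega(1/\sqrt n)$ bound for a class of locally unstable instances. In linear control, it is classical that zeros in the right half-plane limit the accuracy of regulation [13]. These results do not cover our system, which has continuous ages and sizes, a queue, and replicas that can be launched at arbitrary times.

### 1.2. Our contribution

Throughout, $k$ is fixed and Assumption 2.1 holds.

1. For exponential slowdowns, Theorem 3.1 gives the exact order of the gap over all admissible policies, including those that stagger replicas adaptively. The only case excluded is that of common zeros lying only on the imaginary axis. The limit of the optimal delay is insensitive to the size distribution, but the order of the gap is not.
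2. We construct a policy that attains the rate $1/n$ whenever the criterion holds. It uses jobs of different sizes to cancel each other's echoes. Among policies that start all replicas of a job together, we show that feedback is necessary for this rate, and that knowledge of the sizes can be necessary too.
3. For size-based slowdowns that satisfy Assumption 4.1, Theorem 4.1 gives the corresponding result among policies that start all replicas of a job together. The two rates are $n^{-2/3}$ and $n^{-1/2}$.

### 1.3. Outline of the paper

Section 2 sets up the model. Sections 3 and 4 treat exponential and size-based slowdowns, respectively, and Section 5 lists open problems. The longer proofs are in the appendices.

## 2. Modeling assumptions and performance metrics

There are $n$ servers, each serving one replica at a time without preemption. Jobs arrive as a Poisson process of rate $\Lambda=\lambda n/k$. Job $j$ arrives at time $t_j$ and has tasks of size $X_j$. The $i$-th of its replicas to enter service needs $X_j(1+S_{j,i})$ units of time. When $k$ replicas have finished, the job leaves with all its other replicas.

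Jobs are i.i.d. Given $X_j=x$, the slowdowns $S_{j,1},S_{j,2},\dots$ are nonnegative and i.i.d. with distribution function $F_x$.

The letters $c$ and $C$ denote positive constants that depend on the model, but not on $n$ or on the policy. We always take $n$ large enough.

**Assumption 2.1.**

- (i) We have $\mathbb E[X]=1$, $X\ge x_0$ for some $x_0>0$, and $\mathbb E[X^{2+\epsilon}]<\infty$ for some $\epsilon>0$. Moreover, $\lambda\,\mathbb E[X(1+S)]<1$.
- (ii) For $x$ in the support of $X$, the law $F_x$ has a density $f_x$ whose total variation and hazard rate are at most $C$, and $1-F_x(s)\le Ce^{-s/C}$.

### 2.1. Admissible control policies

A policy decides when to create replicas, where to send them, and when to cancel those that have not started. In particular, it may hold a job at the dispatcher. It is **admissible** if the following two conditions hold.

- It uses only past arrivals, their sizes, past completions, and independent randomization.
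- It never cancels a running replica before its job ends.

Unlike [1], we allow policies to keep internal memory. Our lower bounds therefore cover the policies of [1], while our constructions use memory.

A **Block policy** is an admissible policy under which all replicas of a job that enter service do so at the same time.

### 2.2. Stability and performance metric

We consider policies under which the queues and the memory form a time-homogeneous Markov process with an invariant probability measure. We run the system in steady state on the whole time axis. Let $W$ be the delay of a typical job and $U$ the total server time that it uses. Let $I$ be the number of idle servers, and $Q$ the number of jobs that have not started service.

Suppose that $m\ge k$ replicas of a job of size $x$ start together. Let $S_{[i:m]}$ be the order statistics of the first $m$ slowdowns. The number of servers that the job occupies $s\ge0$ units of time later is
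$$
b^m(s)=\sum_{i=1}^m\mathbf 1\big\{s<x\big(1+S_{[\min(i,k):m]}\big)\big\}.
$$
The duration of the job is at most $D=X(1+S_{[k:k]})$. Define the mean profile, duration and work by
$$
A_{m,x}(s)=\mathbb E[b^m(s)\mid X=x],\qquad d_m(x)=x\big(1+\mathbb E[S_{[k:m]}\mid X=x]\big),\qquad w_m(x)=\int_0^\infty A_{m,x}(s)\,ds .
$$
A hat denotes the Laplace transform. For a **price** $y>0$ of server time, let
$$
L(x)=\min_{m\ge k}\{d_m(x)+yw_m(x)\},\qquad \Delta_m(x)=d_m(x)+yw_m(x)-L(x).
$$

In each of our two models there is a price and a **baseline rule** $m^*$, a possibly randomized function of the size, such that
$$
\Delta_{m^*}(X)=0\ \text{ a.s.},\qquad \Lambda\,\mathbb E[w_{m^*}(X)]=n. \tag{2.1}
$$
Since $w_m(x)\ge mx$ and $L(x)\le Cx$, we can fix $\bar m$ such that $\Delta_m\ge yw_m/2$ for all $m>\bar m$. In particular, $m^*\le\bar m$.

Let $V=\mathbb E[d_{m^*}(X)]$. The **regret** of a policy is $\mathcal R=\Lambda(\mathbb E[W]-V)$. Little's law gives $\Lambda\mathbb E[U]=n-\mathbb E[I]$, so (2.1) yields
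$$
\mathcal R=\Lambda\,\mathbb E[W+yU-L(X)]+y\,\mathbb E[I]. \tag{2.2}
$$
A Block policy chooses the number $m$ of replicas before it sees any slowdown of the job. Hence, for Block policies,
$$
\mathcal R=\mathbb E[Q]+\Lambda\,\mathbb E[\Delta_m(X)]+y\,\mathbb E[I]. \tag{2.3}
$$

## 3. Independent exponential slowdowns

In this section, slowdowns are exponential with rate $\mu$ and independent of the sizes. As in [1], let $r^*=1/\lambda-1/\mu$, which exceeds one by Assumption 2.1. Put
$$
R=\lceil kr^*\rceil,\qquad p=kr^*-R+1\in(0,1],\qquad \tau_m=\frac1\mu\sum_{i=1}^k\frac1{m-i+1}.
$$
Then $d_m(x)=x(1+\tau_m)$ and $w_m(x)=x(m+k/\mu)$. The baseline rule uses $R$ replicas with probability $p$, and $R-1$ otherwise. Thus
$$
V=1+p\,\tau_R+(1-p)\,\tau_{R-1}.
$$
This is the limiting service time of the policies in [1, Theorems 3.4 and 3.5(i)].

Take $y=\tau_{R-1}-\tau_R$ if $p<1$, and $y=(\tau_{R-1}-\tau_{R+1})/2$ if $p=1$. As $\tau_m$ is strictly convex in $m$, the set $\mathcal O$ of minimizers of $\tau_m+ym$ is $\{R-1,R\}$ in the first case and $\{R\}$ in the second. So (2.1) holds.

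The effect of the extra replica of a unit-size job on the future occupancy is
$$
K=A_{R,1}-A_{R-1,1}.
$$
For a job of size $x$ the effect is $K(s/x)$, with transform $x\widehat K(xz)$. We call $z$ a **common zero** if $\widehat K(Xz)=0$ almost surely.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and that slowdowns are exponential. Let $W_n^*$ be the infimum of $\mathbb E[W]$ over all admissible policies.*

- *(i) If $kr^*$ is not an integer and there is no common zero with $\operatorname{Re}z\ge0$, then $W_n^*-V=\Theta(1/n)$.*
- *(ii) If $kr^*$ is an integer, or if there is a common zero with $\operatorname{Re}z>0$, then $W_n^*-V=\Theta(1/\sqrt n)$.*

*In both cases the order is attained by Block policies. In every case, $c/n\le W_n^*-V\le C/\sqrt n$.*

The next result makes the criterion explicit. It is proved in Appendix E.

**Proposition 3.2.** *We have $z\widehat K(z)=1-e^{-z}G(z/\mu)$, where*
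$$
G(w)=\frac1{1+w}\left[1+w\Big(1+\frac{kw}{w+R}\Big)\prod_{l=1}^k\frac{R-l}{w+R-l}\right].
$$

- *(i) The function $\widehat K$ has finitely many zeros with $\operatorname{Re}z\ge0$. If $X$ has infinite support, there is no common zero with $\operatorname{Re}z\ge0$.*
- *(ii) The function $\widehat K$ has a zero with $\operatorname{Re}z>0$ if $k,R$ are fixed and $\mu$ is large enough. The same holds if $\lambda,\mu$ are fixed and $k$ is large enough.*
- *(iii) Let $k=1$, and put*
$$
\mu_R=\frac{2\pi-2\arctan\big(\sqrt{R(R-1)/2}\,/(2R-1)\big)}{\sqrt{2R(R-1)}}.
$$
*If $\mu<\mu_R$, then $\widehat K$ has no zero with $\operatorname{Re}z\ge0$. If $\mu>\mu_R$, it has a zero with $\operatorname{Re}z>0$.*

The example in the introduction is the case $R=2$.

### 3.1. Delay lower bounds

We state the bounds in a form that also serves Section 4.

**Proposition 3.3.** *Consider an admissible policy under exponential slowdowns, or a Block policy in any model that satisfies Assumption 2.1 and (2.1).*

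- *(i) We have $\mathcal R\ge c$.*
- *(ii) Suppose that there are $z$ with $\operatorname{Re}z>0$ and a measurable function $m_0$ with values in $\{k,\dots,\bar m\}$ such that, almost surely,*
$$
\big|\widehat A_{m,X}(z)-\widehat A_{m_0(X),X}(z)\big|\le C\Delta_m(X)\qquad\text{for } k\le m\le\bar m. \tag{3.1}
$$
*Then $\mathcal R\ge c\sqrt n$.*

Appendices A and B contain the proof. Condition (3.1) says that decisions that cost nothing have no effect on one weighted integral of the future occupancy. That integral must be nearly constant if almost all servers are to stay busy, yet the arrivals make it fluctuate by order $\sqrt n$.

### 3.2. Order-optimal policies

**Intuition behind the policies.** The rate $1/\sqrt n$ needs only a safety margin of order $\sqrt n$ and a way of feeding waiting jobs back slowly.

For the rate $1/n$, we want to push the occupancy toward its target at a speed of order $n$. We pass each push through linear filters, one for each of several classes of sizes. The filters are chosen so that the combined effect on the future occupancy is a decaying exponential, which has no echo.

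**Description of the policies.** Both policies are Block policies, and both make sense in any model that satisfies Assumption 2.1 and (2.1).

*Slow Retry (SR).* Every job is offered to the servers when it arrives. An offer is accepted if at least $\bar m$ servers are free. A rejected job waits in a FIFO buffer.

At each tick of an independent Poisson clock of rate $\beta\sqrt n$, the first job in the buffer is offered again. If the buffer is empty, a simulated job is offered instead. If accepted, it reserves the servers that it would have used.

An accepted job gets $k$ replicas with probability $p'$ and follows the baseline rule otherwise. Here $p'$ is chosen so that $\Lambda+\beta\sqrt n$ times the mean work equals $n$. Since $\mathbb E[w_k(X)]<k/\lambda$, we have $p'=O(1/\sqrt n)$.

*Filtered Feedback (FF).* This policy is built from the following data, which may depend on $n$:

- a **nominal rule**, which gives a distribution on $\{k,\dots,\bar m\}$ for each size;
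- a number $\kappa\in[n^{-1/3},1]$;
- a fixed number $\ell$ of **switches** $(E_i,m_i^-,m_i^+)$.

Each $E_i$ is a set of sizes within a fixed bounded interval. On $E_i$, both $m_i^-$ and $m_i^+$ have nominal probability at least a constant $p_0>0$. Define
$$
K_{i,n}(s)=\frac1\kappa\,\mathbb E\big[A_{m_i^+,X}(s)-A_{m_i^-,X}(s);\,X\in E_i\big],\qquad \nu_{i,n}=K_{i,n}(0)\,\delta_0+(K_{i,n}+K_{i,n}')\,ds .
$$
Then $\widehat\nu_{i,n}(z)=(1+z)\widehat K_{i,n}(z)$. We require two conditions.

- **(F1)** Under the nominal rule, $\Lambda\,\mathbb E[w_m(X)]=n+O(1/\kappa)$.
- **(F2)** Each $\nu_{i,n}$ converges in total variation to a measure $\nu_i$. The measure $\nu_1$ has a nonzero atom at $0$, and the transforms $\widehat\nu_i$ do not vanish simultaneously anywhere in $\operatorname{Re}z\ge0$.

Consider the convolution algebra of measures $a\delta_0+g(s)\,ds$ with $g\in L^1[0,\infty)$. Its characters are the Laplace transforms at points with $\operatorname{Re}z\ge0$, together with the map to $a$ [14]. By (F2), no maximal ideal contains all the $\nu_i$. Hence there are elements $g_i$ of the algebra such that
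$$
\sum_{i=1}^\ell g_i*\nu_i=\delta_0. \tag{3.2}
$$
Taking real parts, we may assume that the $g_i$ are real. Put $v_0=p_0/\sum_i\|g_i\|$.

The policy sets aside two spare stations of $\bar m$ servers each. Each station serves one job at a time, in FIFO order, using the nominal rule. Jobs with $X>n$ go to the first station. The other jobs go to the **main pool** of $n-2\bar m$ servers. There, each job is assigned a number of replicas on arrival, and jobs start in FIFO order as soon as enough servers are idle.

The pool runs in cycles, each starting empty. Measure time from the start of a cycle. Let $Y(t)$ count the replicas in the pool, waiting or in service. With $m$ drawn from the nominal rule, put
$$
\bar A(s)=\mathbb E[A_{m,X}(s);X\le n],\qquad \bar Y(t)=\Lambda\int_0^t\bar A(s)\,ds,\qquad Z(t)=Y(t)-\bar Y(t).
$$
Define
$$
v(t)=-v_0\operatorname{sign}Z(t-),\qquad u_i=g_i*v,
$$
with $v(t)=0$ for $t\le0$. A job of size $x$ arriving at time $t$ follows the nominal rule with one change: for each $i$ with $x\in E_i$, probability $u_i(t)$ is moved from $m_i^-$ to $m_i^+$. This is possible because $\sum_i|u_i(t)|\le p_0$.

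Let $H=n^7$, and let $\sigma$ be the first time at which $|Z|\ge n^{0.1}/\kappa$. The pool closes at time $\sigma\wedge H$. Its waiting jobs, and later arrivals in the cycle, are **deferred**. The cycle ends at the first time $t\ge H$ at which the pool is empty. The deferred jobs then join the second station. Cycles serve only to recover from extremely rare excursions.

**Main results.**

**Proposition 3.4.** *For a suitable constant $\beta$, the SR policy is stable and has $\mathcal R=O(\sqrt n)$.*

**Proposition 3.5.** *Under (F1) and (F2), the FF policy is stable and has $\mathbb E[Q]+\mathbb E[I]=O(1/\kappa)$.*

These are proved in Appendices C and D.

*Proof of Theorem 3.1.* Propositions 3.3(i) and 3.4 give the bounds that hold in every case.

For part (ii), take $m_0=R$. If $m\notin\mathcal O$, then $\Delta_m(X)\ge c$, so (3.1) holds for any $z$ with $\operatorname{Re}z>0$. When $kr^*$ is an integer, the only other case is $m=R$, which is trivial. Otherwise the case $m=R-1$ remains, and the left side of (3.1) vanishes at a common zero. So Proposition 3.3(ii) applies.

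For part (i), use FF with $\kappa=1$, the baseline rule as the nominal rule, and $(m_i^-,m_i^+)=(R-1,R)$. Then (F1) holds. Let $E_1$ be a bounded set of positive probability. The function
$$
\widehat\nu_1(z)=(1+z)\,\mathbb E[X\widehat K(Xz);X\in E_1]
$$
is analytic in a neighborhood of the closed right half-plane, and it tends to $\mathbb P(X\in E_1)$ at infinity. It therefore has finitely many zeros $z_2,\dots,z_\ell$ in that half-plane.

No $z_i$ is a common zero, so there is a bounded set $E_i$ with $\mathbb E[X\widehat K(Xz_i);X\in E_i]\ne0$. These sets satisfy (F2). Every job gets a number of replicas in $\mathcal O$, so (2.3) and Proposition 3.5 give $\mathcal R=O(1)$. ∎

### 3.3. Main takeaways

The state of the system and the job sizes are irrelevant to the choice of redundancy in the limit. Both matter for the rate, as the next result shows. It is proved in Appendix B.

**Proposition 3.6.** *Under exponential slowdowns, a Block policy has $\mathbb E[W]-V\ge c/\sqrt n$ in each of the following cases.*

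- *(i) It draws the number of replicas from a law that depends only on $n$ and on the size of the job, independently of everything else.*
- *(ii) It never uses the size of a job before starting it, and $\mathbb E[X\widehat K(Xz)]=0$ for some $z$ with $\operatorname{Re}z>0$.*

Suppose that $kr^*$ is fractional, that $\widehat K$ has a zero in the open right half-plane, and that $X$ is uniform on a short enough interval around one. By Hurwitz's theorem, the transform in (ii) also has such a zero. Size-blind Block policies then lose order $1/\sqrt n$, while the optimal gap is $\Theta(1/n)$.

## 4. General size-based slowdowns

We now let $F_x$ depend on $x$. As in [1, Section 4], we restrict attention to Block policies. Typically, the best number of replicas changes at finitely many size thresholds. We assume that it does so in a non-degenerate way.

**Assumption 4.1.**

- (i) The size $X$ takes values in a compact interval, on which it has a density bounded above and away from zero. On this interval, $\int(1+s)|f_x(s)-f_{x'}(s)|\,ds\le C|x-x'|$.
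- (ii) For some $y>0$, the minimizer $m^*(x)$ of $d_m(x)+yw_m(x)$ satisfies (2.1), and it is unique except at interior points $x_1,\dots,x_\ell$. At $x_i$ there are exactly two minimizers $m_i^-$ and $m_i^+$, which are the values of $m^*$ on the two sides of $x_i$.
- (iii) If $\ell\ge1$, then $\Delta_m(x)\ge c\min_i|x-x_i|$ whenever $m\ne m^*(x)$.

By weak duality, $V$ is then the value of the optimization problem in [1, Lemma 4.1]. Define the threshold kernels
$$
K_i=A_{m_i^+,x_i}-A_{m_i^-,x_i}.
$$

**Theorem 4.1.** *Under Assumptions 2.1 and 4.1, let $W_n^{B}$ be the infimum of $\mathbb E[W]$ over Block policies.*

- *(i) If $\ell\ge1$ and $\widehat K_1,\dots,\widehat K_\ell$ do not vanish simultaneously anywhere in $\operatorname{Re}z\ge0$, then $W_n^{B}-V=\Theta(n^{-2/3})$.*
- *(ii) If $\ell=0$, or if they vanish simultaneously at some $z$ with $\operatorname{Re}z>0$, then $W_n^{B}-V=\Theta(n^{-1/2})$.*

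See Appendix F for the proof. The exponent $2/3$ appears because feedback is no longer free. Using a fraction $\kappa$ of the jobs for control costs regret of order $n\kappa^2$, and it keeps the queue and the number of idle servers at order $1/\kappa$.

**Example 4.1.** Let $k=1$ and $1<1/\lambda-1/\mu<2$. Let $X$ be uniform on $[1-\eta,1+\eta]$. Given $X=x$, let $S$ be Gamma with mean $1/\mu$ and shape $a=x/(1-\eta)$. Then
$$
\mathbb E[S_{[1:2]}\mid X=x]=\frac1\mu\left(1-\frac{\Gamma(a+1/2)}{\sqrt\pi\,\Gamma(a+1)}\right)
$$
has a positive derivative in $x$.

For small $\eta$, choose $x_1$ so that using two replicas below $x_1$ and one above it fills the system. Choose $y$ so that the two options tie at $x_1$. As $\eta\to0$, the slowdowns become exponential and $y\to1/(2\mu)$, so no other number of replicas competes. Assumption 4.1 therefore holds for small $\eta$.

Moreover, $(1+z)\widehat K_1(z)$ tends to $(1+z)\widehat K(z)$ uniformly on $\operatorname{Re}z\ge0$. By Proposition 3.2(iii) and Hurwitz's theorem, for small $\eta$ the gap is $\Theta(n^{-2/3})$ if $\mu<\mu_2$, and $\Theta(n^{-1/2})$ if $\mu>\mu_2$.

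## 5. Conclusions and future work

Optimal redundancy drives a system to critical load. Under our assumptions, the cost of running there depends on two things: how cheaply the number of replicas can be adjusted, and whether the delayed effects of the adjustments can be cancelled. Several questions remain.

- (i) We have not determined the order of the gap when the only common zeros in the closed right half-plane lie on the imaginary axis.
- (ii) Our constants depend on $k$, so the rates for $k$ growing with $n$ are open.
- (iii) Our lower bounds assume that running replicas are not cancelled early and, for size-based slowdowns, that the policy is a Block policy.
- (iv) The FF policy needs the model parameters and is designed for analysis. A simple policy with the same guarantee would be valuable.

## Appendix A. Reduction to immediate block starts

Let $b_j(t)$ be the number of replicas of job $j$ in service at time $t$. We compare it with an ideal occupancy $\tilde b_j(t)=b_j^{m_j}(t-t_j)$, in which $m_j$ replicas start on arrival with the same slowdowns. Both are zero before $t_j$.

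**Lemma A.1.** *In either setting of Proposition 3.3, there are numbers $m_j\in\{k,\dots,\bar m\}$ and provisional values $m_j(t)\in\{k,\dots,\bar m\}$, for $t\ge t_j$, with the following properties.*

- *(a) The value $m_j(t)$ is determined by the history up to time $t$.*
- *(b) Given all arrival times and sizes, $m_j$ is independent of the slowdowns of job $j$.*
- *(c) For a typical job,*
$$
\mathbb E\left[\int_{t_j}^\infty\Big(|b_j(t)-\tilde b_j(t)|+\mathbf 1\{m_j(t)\ne m_j\}\Big)dt+\Delta_{m_j}(X_j)\right]\le C\,\mathbb E[W+yU-L(X)].
$$

*Proof for Block policies.* Let $m$ be the actual number of replicas. Put $m_j=m$ if $m\le\bar m$, and $m_j=k$ otherwise. Let $m_j(t)$ equal $k$ before the job starts and $m_j$ afterwards. Then (a) and (b) hold.

The expectation on the right of (c) is the mean waiting time plus $\mathbb E[\Delta_m(X)]$. If $m\le\bar m$, then $b_j$ is a shift of $\tilde b_j$, and the integral is at most $2\bar m+1$ times the waiting time. If $m>\bar m$, the conditional mean of the left side is at most $w_m+w_k+\Delta_k\le C\Delta_m$. ∎

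*Proof for admissible policies under exponential slowdowns.* Let $m_j(t)$ be the number of replicas started by time $\min(t,t_j+X_j/2)$ if that number lies in $\mathcal O$, and $R$ otherwise. Let $m_j=m_j(\infty)$. No replica finishes before $t_j+X_j$, so (a) and (b) hold. Also $\Delta_{m_j}=0$, and $m_j(t)\ne m_j$ implies $b_j(t)\ne\tilde b_j(t)$. It remains to bound $\mathbb E\int|b_j-\tilde b_j|$.

Condition on all the primitive randomness except the slowdowns of this job. Rescale time so that the job arrives at time $0$ and has size $1$, and drop the index $j$. Put $\gamma=\mathbb E[W+yU]-L(1)$, which we may assume to be finite. We show that $\mathbb E\int|b-\tilde b|\le C\gamma$.

*Step 1: what $\gamma$ controls.* We refine the distinction between useful and wasteful replicas made in [1]. Let $T_1\le T_2\le\cdots$ be the start times. Call replica $i$ *warm* from time $T_i+1$ on. Let $N(t)$ count the warm replicas in service, so that completions have intensity $\mu N(t)$.

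Let $D_1<\dots<D_k=W$ be the completion times, with $D_0=0$. Let $M_i$ count the replicas that have become warm by time $D_i$, and put $M=M_k$. Let $U_0$ be the service given to replicas that never become warm.

We have $U=M+U_0+\int N$. The compensation formula gives $\mathbb E\int N=k/\mu$ and
$$
\mathbb E\int_{D_{i-1}}^{D_i}\mathbf 1\{N(t)>0\}\,dt=\mathbb E\left[\frac1{\mu(M_i-i+1)}\right].
$$
The time $T_1$ is deterministic, $N$ vanishes before $T_1+1$, and $M_i\le M$. Therefore
$$
\gamma\ge T_1+y\,\mathbb E[U_0]+\mathbb E[\Delta_M(1)]+\frac1\mu\,\mathbb E\left[\frac1{M_1}-\frac1M\right].
$$
Define the event
$$
\mathcal B=\{M\notin\mathcal O\}\cup\{M_1<M\}\cup\{U_0\ge1/2\}.
$$
Since $\Delta_m(1)\ge cm$ for $m\notin\mathcal O$, we obtain
$$
T_1+\mathbb E[U_0]+\mathbb P(\mathcal B)+\mathbb E[M;\mathcal B]\le C\gamma. \tag{A.1}
$$
We will use the following observation:
$$
\text{if }\ T_i+\tfrac12\le W\ \text{ and }\ D_1<T_i+1\ \text{ for some }i,\ \text{ then }\mathcal B\text{ occurs.} \tag{A.2}
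$$
Indeed, such a replica either never becomes warm, so that $U_0\ge1/2$, or becomes warm after $D_1$.

If $\gamma$ exceeds a fixed positive constant, then $\mathbb E\int|b-\tilde b|\le\mathbb E[U]+w_R(1)\le C\gamma$. We may thus assume that $\gamma$ is small. In particular, $T_1\le1/4$.

*Step 2: early starts.* Let $m$ be the number of replicas started by time $1/2$. This number and the times $T_1,\dots,T_m$ are deterministic.

Suppose that $m>R$. With probability at least $e^{-\mu R/2}$, none of the first $R$ replicas finishes by time $3/2$, and then $M>R$. This contradicts (A.1) for small $\gamma$. Hence $m\le R$.

If $S_1<T_m-T_1$, then (A.2) applies with $i=m$. Thus $1-e^{-\mu(T_m-T_1)}\le C\gamma$, and so $T_m\le C\gamma$.

*Step 3: later starts.* Let $T=T_{m+1}>1/2$, with $T=\infty$ if no further replica starts. Condition on the history up to a finite $T$. Only the first $m$ replicas can finish before $T+1$, and the first replica is warm by time $T+3/4$.

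Hence, with probability at least $e^{-\mu R}(1-e^{-\mu/4})$, there is no completion in $(T,T+3/4]$ and $D_1<T+1$. By (A.2),
$$
\mathbb P(T<\infty)\le C\,\mathbb P(\mathcal B)\le C\gamma.
$$
The event $\{T=\infty\}\setminus\mathcal B$ therefore has positive probability. On it, all $m$ replicas receive service at least $1/2$, so all become warm and $m=M\in\mathcal O$. It follows that $\tilde b=b^m$.

*Step 4: comparison.* Let $b'$ be the occupancy when only the first $m$ replicas are started, at times $T_1,\dots,T_m$. Relative to $b^m$, each start and each release moves by at most $T_m$. Thus $\int|b'-b^m|\le2RT_m\le C\gamma$.

We have $b=b'$ before time $T$. After $T$, the expected integral of $b'$ is at most $(R+k/\mu)\,\mathbb P(T<\infty)$. That of $b$ is at most
$$
\mathbb E[U_0]+\mathbb E[M;T<\infty]+\frac k\mu\,\mathbb P(T<\infty).
$$
Since $\mathbb E[M;T<\infty]\le\mathbb E[M;\mathcal B]+R\,\mathbb P(T<\infty)$, both bounds are at most $C\gamma$. ∎

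Let $\tilde B(t)=\sum_j\tilde b_j(t)$, and note that $\sum_jb_j(t)=n-I(t)$. Lemma A.1, Campbell's formula and (2.2) give
$$
\mathbb E|n-\tilde B(0)|+\mathbb E\,\#\{j:t_j\le0,\ m_j(0)\ne m_j\}+\Lambda\,\mathbb E[\Delta_{m_j}(X_j)]\le C\mathcal R. \tag{A.3}
$$

## Appendix B. Proofs of Propositions 3.3 and 3.6

*Proof of Proposition 3.3(i).* Let $h=1/(2\bar m\Lambda)<x_0$. The process $\tilde B$ can decrease only at the times $t_j+X_j(1+S_{j,i})$ with $i\le\bar m$. These times have intensity $\bar m\Lambda$, so with probability at least $1/2$ none lies in $(0,h]$.

This event depends only on jobs that arrive before time $0$. Independently, some job arrives in $(0,h]$ with probability $1-e^{-1/(2\bar m)}$. Thus $\mathbb P(\tilde B(h)\ne\tilde B(0))\ge c$. Since $\tilde B$ is stationary and integer-valued, $\mathbb E|n-\tilde B(0)|\ge c/2$. Now apply (A.3). ∎

*Proof of Proposition 3.3(ii).* Write
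$$
\int_0^\infty e^{-zt}\tilde B(t)\,dt=J_-+J_+,
$$
where $J_-$ comes from jobs with $t_j\le0$ and $J_+$ from the others. Let $J_-'$ be obtained from $J_-$ by using $m_j(0)$ in place of $m_j$. Each job contributes at most $\bar m/\operatorname{Re}z$ in absolute value. Therefore (A.3) gives
$$
\mathbb E\,|J_-'+J_+-n/z|\le C\mathcal R. \tag{B.1}
$$

Let $\mathcal A$ be generated by the arrival times and sizes of the jobs with $t_j>0$. By property (a), $J_-'$ is independent of $\mathcal A$. By property (b),
$$
\mathbb E[J_+\mid\mathcal A]=\sum_{t_j>0}e^{-zt_j}\,\mathbb E\big[\widehat A_{m_j,X_j}(z)\mid\mathcal A\big].
$$
Put $a(x)=\widehat A_{m_0(x),x}(z)$ and $\Xi=\sum_{t_j>0}e^{-zt_j}a(X_j)$. By (3.1) and (A.3), the last display differs from $\Xi$ by at most $C\mathcal R$ in $L^1$. Conditioning on $\mathcal A$ in (B.1), we find a deterministic number $\xi$ such that
$$
\mathbb E|\Xi-\xi|\le C\mathcal R.
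$$

The function $a$ is bounded. It never vanishes, because
$$
z\widehat A_{m,x}(z)=m-\sum_{i=1}^m\mathbb E\big[e^{-zx(1+S_{[\min(i,k):m]})}\mid X=x\big],
$$
and each term of the sum has modulus less than one. By the central limit theorem for Poisson sums, $(\Xi-\mathbb E\Xi)/\sqrt n$ converges to a nonconstant Gaussian variable. For an independent copy $\Xi'$, we conclude that
$$
\mathbb E|\Xi-\xi|\ge\tfrac12\,\mathbb E|\Xi-\Xi'|\ge c\sqrt n.\qquad∎
$$

*Proof of Proposition 3.6.* Use the Block version of Lemma A.1, and repeat the last proof.

In case (i), take $z=1$ and let $a(x)$ be the mean of $\widehat A_{m_j,x}(1)$ given $X_j=x$. Then $\mathbb E[J_+\mid\mathcal A]=\Xi$ exactly. We have $c\le a(x)\le C$ uniformly in $n$, so $\Xi$ has variance of order $n$ and is asymptotically normal.

In case (ii), let $\mathcal A$ be generated by the arrival times only. Given $\mathcal A$, the number $m_j$ is independent of the size and slowdowns of job $j$. The mean $\mathbb E[\widehat A_{m,X}(z)]$ takes the same nonzero value $a$ for all $m\in\mathcal O$. Hence $\mathbb E[J_+\mid\mathcal A]$ differs from $a\sum_{t_j>0}e^{-zt_j}$ by at most $C\Lambda\,\mathbb P(m_j\notin\mathcal O)\le C\mathcal R$ in $L^1$. The rest of the argument is unchanged. ∎

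## Appendix C. Proof of Proposition 3.4

We use Kingman's bound [15]. If a random walk starts at zero and has i.i.d. steps with mean $-a<0$ and variance $s^2$, then its expected supremum is at most $s^2/(2a)$.

Offers form a Poisson process, and acceptance ignores the size of the job. We may therefore attach to each offer an independent size, number of replicas, and sequence of slowdowns, to be used if the offer is accepted.

Let $B_\infty(t)$ be the occupancy that would result if every offer were accepted on infinitely many servers. It has mean $n$. It dominates the actual occupancy and vanishes at arbitrarily remote past times, so the acceptance process has a stationary version. That process does not depend on the buffer.

The buffer grows at rejected arrivals and, when nonempty, shrinks at accepted ticks. Loynes' construction gives
$$
Q(0)=\sup_{s\ge0}\big\{\#\text{rejected offers in }(-s,0]-\#\text{ticks in }(-s,0]\big\}. \tag{C.1}
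$$

Let $\mathcal J_i=(-(i+1)x_0,-ix_0]$, and let $O_i$ count the rejections in $\mathcal J_i$. At the last of these rejections, the accepted offers contribute more than $n-\bar m$ to $B_\infty$. Each offer rejected in $\mathcal J_i$ contributes at least one, since no replica finishes in less than $x_0$ units of time. Thus
$$
O_i\le\bar m+\sum_{l\ge0}\xi_{i,l},\qquad \xi_{i,l}=\sup_{t\in\mathcal J_i}\big|B_{i,l}(t)-\mathbb E B_{i,l}(t)\big|,
$$
where $B_{i,l}$ is the part of $B_\infty$ due to offers made in $\mathcal J_{i+l}$. For fixed $l$, the variables $\xi_{i,l}$ are i.i.d. in $i$. Let $\sigma_l$ be their $L^2$ norm.

On $\mathcal J_i$, the process $B_{i,0}$ is compound Poisson with bounded jumps. For $l\ge1$, the process $B_{i,l}(t)$ is a sum over $r\le\bar m$ of the number of offers whose $r$-th release of a server occurs after $t$. In reversed time, each of these counts is an inhomogeneous Poisson process, with mean at most $2\Lambda x_0\,\mathbb P(D>(l-1)x_0)$. Doob's inequality gives
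$$
\sigma_l\le C\sqrt{n\,\mathbb P(D>(l-1)x_0)}\qquad(l\ge0).
$$
Since $\mathbb E[D^{2+\epsilon}]<\infty$, we have $\sum_l\sigma_l\le C_1\sqrt n$, where $C_1$ does not depend on $\beta$.

By Kingman's bound, the walk with steps $\xi_{i,l}-2\sigma_l$ has expected supremum at most $\sigma_l/2$. Summing over $l$ and using $\bar m\le C_1\sqrt n$, we obtain
$$
\mathbb E\sup_{N\ge0}\sum_{i=0}^{N}\big(O_i-3C_1\sqrt n\big)\le C_1\sqrt n/2.
$$

Take $\beta=6C_1/x_0$. The walk whose $i$-th step is $3C_1\sqrt n$ minus the number of ticks in $\mathcal J_i$ has expected supremum at most one. In (C.1), round $s$ up to a multiple of $x_0$ for the rejections, and down for the ticks. This gives
$$
\mathbb E[Q]\le\tfrac72C_1\sqrt n+1.
$$
So the policy is stable, and its mean waiting time is $O(1/\sqrt n)$. Its mean service time is $V+O(p')=V+O(1/\sqrt n)$. ∎

## Appendix D. Proof of Proposition 3.5

We use Freedman's inequality, in discrete time [16] and continuous time [17]. If a martingale $M$ starts at zero and has jumps bounded by $C$, then
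$$
\mathbb P\big(|M_t|\ge a,\ \langle M\rangle_t\le b\big)\le2\exp\left(-\frac{a^2}{2b+2Ca}\right).
$$
In particular, it applies to centered sums of bounded terms over the points of a Poisson process.

Until Section D.4 we consider a single cycle. We let the pool run without ever closing, which changes nothing before time $\sigma\wedge H$. Index the jobs of the pool in order of arrival. Let $m_j$ be the number of replicas of job $j$, and $s_j$ its start time.

If some job is waiting, fewer than $\bar m$ servers of the pool are idle. By (F1) and $\mathbb E[X^2]<\infty$, we have $\bar Y(\infty)=n+O(1/\kappa)$. The numbers of waiting jobs and idle servers in the pool therefore satisfy
$$
Q_{\rm pool}(t)\le|Z(t)|+C/\kappa,\qquad I_{\rm pool}(t)\le|Z(t)|+C/\kappa+\bar Y(\infty)-\bar Y(t). \tag{D.1}
$$

### D.1. The drift

Let $q_j(t)$ be the completion intensity of job $j$, multiplied by the number of servers that its next completion would release. Assumption 2.1 gives $q_j\le C$. Replicas enter the pool at mean rate
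$$
\alpha(t)=\Lambda\Big(\bar A(0)+\kappa\sum_iK_{i,n}(0)\,u_i(t)\Big).
$$
Thus $Z$ has drift
$$
\zeta(t)=\alpha(t)-\sum_jq_j(t)-\Lambda\bar A(t).
$$

Let $\theta_j(t)$ be the number of replicas of job $j$ present at time $t$, minus $q_j(t)$. Define $\Theta_{m,x}=A_{m,x}+A_{m,x}'$, extended by the value $m$ to negative arguments, and write $\Theta_j=\Theta_{m_j,X_j}$. For $t\ge t_j$, averaging over the slowdowns of job $j$ turns $\theta_j(t)$ into $\Theta_j(t-s_j)$.

Here $-A'_{m,x}$ is the sum of the densities of the $m$ release times. Each is a rescaled product of $f_x$ and a polynomial in $F_x$. Hence $\Theta_{m,x}$ is uniformly bounded, has uniformly bounded variation, and satisfies $\int_0^\infty|\Theta_{m,x}|\le Cx$.

For fixed $t$, the compensator of $\sum_{t_j\le t}\Theta_j(t-t_j)$ is
$$
\begin{aligned}
\Psi(t)&=\Lambda\int_0^t\Big[(\bar A+\bar A')(t-s)+\kappa\sum_iu_i(s)\,(K_{i,n}+K_{i,n}')(t-s)\Big]ds\\
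&=\bar Y(t)+\Lambda\bar A(t)-\alpha(t)+\kappa\Lambda\sum_i(\nu_{i,n}*u_i)(t).
\end{aligned}
$$
Put $e(t)=\sum_{t_j\le t}\theta_j(t)-\Psi(t)$. Since $\sum_j\theta_j=Y-\sum_jq_j$, we obtain
$$
\zeta(t)=-Z(t)+\kappa\Lambda\sum_i(\nu_{i,n}*g_i*v)(t)+e(t).
$$
By (3.2), (F2) and $|v|\le v_0$, this becomes
$$
\zeta(t)=-Z(t)+\kappa\Lambda\big(v(t)+o(1)\big)+e(t), \tag{D.2}
$$
where the $o(1)$ term is uniform over times and sample paths.

### D.2. The error term

**Lemma D.1.** *Uniformly in $t\le H$, we have $\mathbb P\big(t<\sigma,\ |e(t)|>n^{0.6}\big)\le\exp(-cn^{0.2})$.*

*Proof.* Let $\omega=n^{-1/2}$. Outside an event of probability $e^{-c\sqrt n}$, every subinterval of $[0,H]$ of length $\omega$ contains at least $c\sqrt n$ arrivals to the pool. Before time $\sigma$, (D.1) gives $Q_{\rm pool}=o(\sqrt n)$. Since jobs start in FIFO order, we may therefore work on the event $\mathcal E$ that no job has waited longer than $\omega$ by time $t$.

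Split $e(t)$ into three parts, with all sums taken over $t_j\le t$:
$$
\sum_j\big[\theta_j(t)-\Theta_j(t-s_j)\big]+\sum_j\big[\Theta_j(t-s_j)-\Theta_j(t-t_j)\big]+\Big[\sum_j\Theta_j(t-t_j)-\Psi(t)\Big].
$$

For the first part, reveal the jobs one at a time. For each job, reveal $(t_j,X_j,m_j)$ first, and then all its slowdowns. Under FIFO, $s_j$ is known before the slowdowns of job $j$ are revealed. So the summands are bounded martingale differences. On $\mathcal E$, their conditional variances add up to at most
$$
C\sum_j\mathbb P(D>t-t_j-\omega\mid X=X_j).
$$
This is a Poisson sum of bounded nonnegative terms with mean $O(n)$. It is $O(n)$ outside an event of probability $e^{-cn}$. By Freedman's inequality, the probability that $\mathcal E$ occurs and the first part exceeds $n^{0.6}/3$ in absolute value is at most $\exp(-cn^{0.2})$.

For the second part, on $\mathcal E$ the $j$-th summand is bounded by the sum over $m\le\bar m$ of the variation of $\Theta_{m,X_j}$ on $[t-t_j-\omega,\,t-t_j]$. This includes jobs still waiting at time $t$, for which the interval contains zero. These bounds form a Poisson sum of bounded nonnegative terms with mean $O(n\omega)=O(\sqrt n)$. It exceeds $n^{0.6}/3$ with probability at most $\exp(-cn^{0.6})$.

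The third part is the terminal value of a martingale in the arrival time. It has bounded jumps and predictable variation $O(n)$. Freedman's inequality applies again. ∎

### D.3. A Lyapunov bound

Let $\Phi(z)=\cosh(\eta\kappa z)$ for a small constant $\eta>0$. The jumps of $Z$ have size at most $\bar m$ and total rate at most $Cn$. The drift of $\Phi(Z)$ is therefore at most
$$
\eta\kappa\sinh(\eta\kappa Z)\,\zeta+Cn\eta^2\kappa^2\,\Phi(Z).
$$

Suppose that $|e(t)|\le n^{0.6}$. Since $n^{0.6}=o(\kappa\Lambda)$, (D.2) gives $\zeta\operatorname{sign}Z\le-v_0\kappa\Lambda/2$ whenever $Z\ne0$, except at jump times. Using $|\sinh|\ge\cosh-1$ and taking $\eta$ small, we see that the drift is at most
$$
n\kappa^2\big(C-c\,\Phi(Z)\big).
$$

At every time before $\sigma$, both the drift and $n\Phi(Z)$ are at most $Cn\exp(\eta n^{0.1})$. By Lemma D.1, the times at which $|e(t)|>n^{0.6}$ contribute $o(1)$ to their expected integrals. Dynkin's formula now yields
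$$
\mathbb E\,\Phi(Z(\sigma\wedge H))+cn\kappa^2\,\mathbb E\int_0^{\sigma\wedge H}\Phi(Z(t))\,dt\le2+Cn\kappa^2H.
$$
Consequently,
$$
\mathbb P(\sigma\le H)\le\exp(-cn^{0.1}),\qquad \mathbb E\int_0^{\sigma\wedge H}|Z(t)|\,dt\le CH/\kappa. \tag{D.3}
$$

We also have
$$
\int_0^\infty\big(\bar Y(\infty)-\bar Y(t)\big)\,dt=\Lambda\int_0^\infty s\bar A(s)\,ds=O(n).
$$
By (D.1), the expected waiting time and idle time accumulated in the pool before it closes are $O(H/\kappa)$.

### D.4. The remaining costs

The cycles are i.i.d. A cycle exceeds $H$ by at most the largest duration among its started jobs. There are polynomially many such jobs, their sizes are at most $n$, and their slowdowns have exponential tails. So the excess is $O(n\log n)$ in every fixed $L^r$.

By (D.3), the event $\{\sigma\le H\}$ contributes negligibly to any quantity whose moments are polynomial in $n$. It follows that the number of deferred jobs in a cycle is $O(n^2\log n)$, and that the sum of their durations is $O(n^3\log n)$, both in $L^2$.

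The batches of deferred jobs are i.i.d., and they reach the second station at least $H$ apart. Compare with a queue in which they arrive exactly $H$ apart. Kingman's bound shows that the station is stable. It also shows that the wait of a batch is dominated by a variable that has mean $o(1)$ and is independent of that batch.

The deferred jobs of one cycle thus accumulate expected waiting time $O(n^5\log^2n)=o(H)$ after the pool closes. The expected idle time accumulated in the closed pool is $O(n^2\log n)=o(H)$.

The first station is an M/G/1 queue with arrival rate $\Lambda\mathbb P(X>n)=O(1/n)$ and load $o(1)$. By the Pollaczek–Khinchine formula, its mean wait is at most $C\Lambda\,\mathbb E[X^2;X>n]=o(n)$. Its mean queue length is therefore $o(1)$.

The two stations add at most $2\bar m$ idle servers. Cycles have finite mean length and both stations are stable, so a stationary version of the system exists. The renewal-reward theorem gives $\mathbb E[Q]+\mathbb E[I]=O(1/\kappa)$. ∎

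## Appendix E. Proof of Proposition 3.2

Put $w=z/\mu$ and
$$
P_m=\mathbb E[e^{-zS_{[k:m]}}]=\prod_{l=0}^{k-1}\frac{m-l}{w+m-l}.
$$
We have $A_{m,1}=m$ on $[0,1]$. After time one, each replica in service finishes at rate $\mu$, and the last completion releases $m-k$ further servers. Thus
$$
\widehat A_{m,1}(z)=m\,\frac{1-e^{-z}}z+e^{-z}\,\frac{m-(m-k)P_m}{z+\mu}.
$$
The formula for $\widehat K$ follows from the identity
$$
(R-k)P_R-(R-1-k)P_{R-1}=\Big(1+\frac{kw}{w+R}\Big)P_{R-1}.
$$

*Part (i).* The function $\widehat K$ is analytic in $\operatorname{Re}z>-\mu$, and $z\widehat K(z)\to1$ at infinity in the closed right half-plane. So it has finitely many zeros there. Since $\widehat K(0)=1$, a common zero is nonzero, and it confines $X$ to a finite set.

*Part (ii).* Near zero, $G(w)=1-\gamma w^2+O(w^3)$, where
$$
\gamma=\sum_{l=1}^k\frac1{R-l}-\frac kR>0.
$$
By the implicit function theorem in $1/\mu$, the equation $z-\log G(z/\mu)=2\pi i$ has a solution
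$$
z=2\pi i+4\pi^2\gamma/\mu^2+O(\mu^{-3}).
$$
This proves the first claim.

Now let $k\to\infty$, and put $h=\log(r^*/(r^*-1))$. Locally uniformly in the open right half-plane,
$$
G(w)\to G_\infty(w)=\frac{1+w(1+w/r^*)e^{-hw}}{1+w}.
$$
As $|w|\to\infty$ in that half-plane, the equation $e^{\mu w}=G_\infty(w)$ takes the form $e^{(\mu+h)w}=(w/r^*)(1+o(1))$. By Rouché's theorem, for every large integer $l$ it has a root within distance one of
$$
\frac1{\mu+h}\left(2\pi il+\log\frac{2\pi il}{(\mu+h)r^*}\right).
$$
This root has positive real part. Hurwitz's theorem gives the second claim.

*Part (iii).* Put $a=\mu(R-1)$, $b=\mu R$ and $d=ab/(a+b)$. For $k=1$,
$$
G(z/\mu)=\frac{(a+b)(z+d)}{(z+a)(z+b)}.
$$
Define $\varphi(z)=z-\log G(z/\mu)$ on $\operatorname{Re}z\ge0$, with $\varphi(0)=0$. The zeros of $z\widehat K(z)$ are the points at which $\varphi\in2\pi i\mathbb Z$. Since $1/d=1/a+1/b$ and $d<a<b$,
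$$
\operatorname{Re}\varphi'(i\omega)=1+\frac{1/a}{1+\omega^2/a^2}+\frac{1/b}{1+\omega^2/b^2}-\frac{1/a+1/b}{1+\omega^2/d^2}\ge1.
$$
By the minimum principle, $\operatorname{Re}\varphi'\ge1$ throughout the half-plane. Integrating along segments shows that $\varphi$ is injective and proper. Also, $\operatorname{Im}\varphi(i\omega)$ increases from $-\infty$ to $\infty$. Hence $\varphi$ maps the open half-plane onto the region to the right of the curve $\varphi(i\mathbb R)$.

The quantity $|G(i\omega/\mu)|^2-1$ has the sign of $\omega^2(2ab-\omega^2)$. With $\omega_0=\sqrt{2ab}$, the curve therefore lies strictly to the left of the imaginary axis for $0<|\omega|<\omega_0$, and strictly to the right for $|\omega|>\omega_0$. Finally,
$$
\varphi(i\omega_0)=i\big(\omega_0+2\arctan(d/\omega_0)\big).
$$
If the modulus of this number exceeds $2\pi$, then $2\pi i$ lies in the image of the open half-plane. If it is less than $2\pi$, no nonzero multiple of $2\pi i$ lies in the image of the closed half-plane. These two conditions are $\mu>\mu_R$ and $\mu<\mu_R$. ∎

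## Appendix F. Proof of Theorem 4.1

By Assumption 4.1(i), the functions $d_m(x)$, $w_m(x)$ and $\widehat A_{m,x}(z)$ are Lipschitz in $x$, for fixed $m$ and fixed $z$ with $\operatorname{Re}z>0$. Moreover, $A_{m,x}$ and $A'_{m,x}$ depend continuously on $x$ in $L^1$.

*Part (ii).* The upper bound is Proposition 3.4. For the lower bound we check (3.1), with $m_0=m^*$ and with $z=1$ if $\ell=0$.

Suppose that $x$ is near $x_i$ and that $m\ne m^*(x)$ is the other minimizer at $x_i$. Since $\widehat K_i(z)=0$, the left side of (3.1) is at most $C|x-x_i|\le C\Delta_m(x)$. In all other cases with $m\ne m^*(x)$, compactness gives $\Delta_m(x)\ge c$. So Proposition 3.3(ii) applies.

*Part (i), upper bound.* Let $\kappa=n^{-1/3}$. Let $E_i$ be the interval around $x_i$ that has probability $\kappa/2$ on each side. Its length is $O(\kappa)$. The nominal rule chooses $m_i^-$ or $m_i^+$ with equal probability on $E_i$, and follows $m^*$ elsewhere.

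The first-order changes in mean work on the two sides of $x_i$ cancel. The load thus changes by $O(n\kappa^2)=O(1/\kappa)$, which gives (F1).

By the continuity noted above, $\nu_{i,n}$ converges in total variation. Its limit has transform $(1+z)\widehat K_i(z)$ and atom $m_i^+-m_i^-\ne0$. This gives (F2).

Under FF, a job has $\Delta_m(X)\le C\kappa$ if its size lies in some $E_i$, and $\Delta_m(X)=0$ otherwise. By (2.3) and Proposition 3.5,
$$
\mathcal R=O(1/\kappa+n\kappa^2)=O(n^{1/3}).
$$

*Part (i), lower bound.* Take any Block policy, with $m_j$ as in Lemma A.1. Let $\phi$ be the probability that a typical job has $m_j\ne m^*(X_j)$. For every $\eta>0$, Assumption 4.1 and (A.3) give
$$
\phi\le C\eta+\frac{C\mathcal R}{n\eta}.
$$
Optimizing over $\eta$ gives $\phi\le C\sqrt{\mathcal R/n}$.

Let $B^*(t)=\sum_{t_j\le t}b_j^{m^*(X_j)}(t-t_j)$. Each job with $m_j\ne m^*(X_j)$ contributes total variation at most $4\bar m$ to $\tilde B-B^*$. By Campbell's formula, the expected variation of $\tilde B-B^*$ on $(0,h]$ is at most $4\bar m\Lambda\phi h$.

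Choose $h$ so that $\Lambda h=n^{2/3}$. Since $h<x_0$, the increment $B^*(h)-B^*(0)$ is a compound Poisson sum over the arrivals in $(0,h]$, minus an independent variable. Its expected absolute value is therefore at least $cn^{1/3}$. Together with (A.3), this gives
$$
cn^{1/3}\le\mathbb E|\tilde B(h)-\tilde B(0)|+4\bar m\,n^{2/3}\phi\le C\mathcal R+Cn^{1/6}\sqrt{\mathcal R}.
$$
Hence $\mathcal R\ge cn^{1/3}$. ∎
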